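\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Stabilization of PIDEs at the Critical Rate]{Internal Stabilization of Parabolic Equations with Completely Monotone Memory at the Critical Decay Rate:\\ Application to Viscoelastic Fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $y'+Ay+\beta*Ay=Bu$ with zero prehistory, where $A$ is positive definite and self-adjoint with compact resolvent, and $\beta$ is integrable, completely monotone and exponentially decaying. For exponential kernels, feedback stabilization is known at every rate below a critical value $\omega_0$. For all the above kernels, we prove that an explicit finite dimensional Riccati feedback gives the decay $e^{-\omega_0t}/(1+t)$, under a Hautus condition which is also necessary. Under a unique continuation condition, the same decay is achieved by a finite rank feedback of the present state alone. If $A$ has suitable quasimodes invisible to the control, then the rate $\omega_0$ cannot be exceeded for generic data. If in addition $\beta$ is a finite sum of exponentials, then the best worst-case decay among strategies with bounded overshoot is asymptotic to $e^{-\omega_0t}/(e\omega_0t)$, and our feedback laws attain it. The results apply to the linearized Oldroyd and Jeffreys models.
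\end{abstract}

\maketitle

\section{Introduction}
Parabolic integro-differential equations (PIDE) with memory in the leading term describe viscoelastic fluids and heat conduction in materials with memory. In contrast with the heat equation, their solutions cannot in general be made to decay arbitrarily fast by a localized control. The aim of this paper is to find out how fast they can be made to decay. We consider the controlled system
\begin{equation}\label{PIDE}
\frac{dy}{dt}+Ay(t)+\int_0^t\beta(t-s)Ay(s)\,ds=Bu(t),\quad t>0,\qquad y(0)=y_0,
\end{equation}
in an infinite dimensional real Hilbert space $H$ with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. The operator $A$ is self-adjoint and positive definite with compact resolvent, $U$ is a Hilbert space, and $B\in\mathcal L(U,H)$. The kernel has the form
\begin{equation}\label{kernel}
\beta(t)=\int_{[\delta,\infty)}e^{-\xi t}\,d\nu(\xi),\qquad \delta>0,\qquad \int\frac{d\nu(\xi)}{\xi}<\infty,
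\end{equation}
with a nonzero positive measure $\nu$. This class contains the finite sums of exponentials with positive coefficients, and weakly singular kernels such as $t^{-1/2}e^{-\delta t}$. Denoting the Laplace transform by a hat, we define the \emph{critical rate}
\[
\omega_0=\sup\big\{\omega:\ (1+\hat\beta(s))^{-1}\text{ extends holomorphically to }\Re s>-\omega\big\}.
\]
For $\beta(t)=be^{-\delta t}$ one finds $\omega_0=\delta+b$.

For equations without memory, finite dimensional Riccati feedback with an unbounded observation operator was developed by Barbu and Triggiani \cite{BT}. A Hautus type criterion for the stabilizability of PIDE goes back to Da Prato and Lunardi \cite{DL}. Our starting point is the work of Dharmatti, Manna and Mukherjee \cite{DMM} on \eqref{PIDE} with $\beta(t)=e^{-\delta t}$. Under a rank condition, their main theorem \cite[Theorem 5.1]{DMM} states that for $\alpha\in[\frac12,\frac34]$ and $0<\gamma<\delta$ a Riccati feedback yields
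\begin{equation}\label{old}
|A^{\alpha-\frac12}y(t)|\le Ce^{-\gamma t}|A^{\alpha-\frac12}y_0|,\qquad
\int_0^\infty e^{2\gamma t}|A^\alpha y|^2dt\le C|A^{\alpha-\frac12}y_0|^2 .
\end{equation}

For exponential kernels, all rates $\gamma<\omega_0$ have since been reached by treating the memory as a second state variable. See Akram and Mitra \cite{AM} for the Burgers equation, Akram, Bag and Mohan \cite{ABM} for the Oldroyd system, and Sistla et al.\ \cite{SAMN} for the heat equation; advection is included in \cite{SN}. It is noted in \cite[Remark 3.3]{SAMN} that finitely many inputs cannot give the extended semigroup a rate larger than $\omega_0$. Khan, Mahajan and Rodrigues \cite{KMR} obtain the rate $\delta$ by explicit output feedback, and their simulations indicate that their class of feedback laws does not go further. Boundary feedback is studied in \cite{LZG,Mun}. At $\gamma=\omega_0$ there is no spectral gap, so the usual splitting into a finite dimensional part and a faster decaying part is not available. To our knowledge, this case and the optimal decay have not been treated, even for one exponential.

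The contributions of this paper are the following.
\begin{itemize}
\item For every kernel \eqref{kernel}, we obtain \eqref{old} for all $0<\gamma\le\omega_0$, with an additional factor $(1+t)^{-1}$ in the first estimate. We allow all $\alpha\in[0,1]$, and larger $\alpha$ for actuators in $D(A^{\alpha-1})$. The only other hypothesis is a Hautus condition, which we show to be necessary (Theorem \ref{main}). The feedback acts on $y+\beta*y$.
\item If $B^*$ annihilates no nonzero finite sum of eigenvectors, the decay $e^{-\omega_0t}/(1+t)$ is also produced by a finite rank law $u(t)=Ky(t)$, which does not use the past (Theorem \ref{static}).
\item Suppose that $\ker B^*$ contains enough quasimodes of $A$ (condition (Q) of Section 6). Then for generic data no control gives a rate larger than $\omega_0$. For finite sums of exponentials, the factor $1/t$ and its asymptotic constant $1/(e\omega_0)$ are optimal among all strategies with bounded overshoot (Theorem \ref{lower}).
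\end{itemize}

Our Riccati equation is that of the system without memory. Such an equation was used by Breiten and Kunisch \cite{BK} for a model with lower order memory. Here the main observation is that the closed loop is similar to an uncontrolled equation \eqref{PIDE} with another self-adjoint operator, whose spectrum lies above a precise threshold. For the second result, finitely many high modes of the system are made to store the information about the past which the controller lacks. The third result exploits the fact that high modes are only weakly damped at large times. This effect also lies behind the lack of null controllability in \cite{GI} and the flow decomposition in \cite{WZZ}.

Section 2 contains preliminary facts, and Section 3 the spectral analysis. The main theorem is proved in Section 4. Section 5 treats feedback of the present state, and Section 6 optimality. Section 7 gives applications to viscoelastic fluids, and Section 8 lists some remaining questions.

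\section{Preliminaries}
Let $(\phi_n)$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. For $\theta\in\mathbb R$, let $H_\theta$ be the completion of their span in the norm $|y|_\theta=|A^\theta y|$. Thus $H_\theta=D(A^\theta)$ for $\theta\ge0$. We also write $(\cdot,\cdot)$ for the duality of $H_\theta$ and $H_{-\theta}$. Spaces are complexified when necessary, and $c,C$ denote positive constants. For $0\le\eta\le\pi/6$, put
\[
\Sigma_\eta=\{z\ne0:|\arg z|\le\tfrac\pi2+\eta\},\qquad \Sigma_\eta^*=\Sigma_\eta\cup\{0,\infty\}.
\]
The set $\Sigma^*_\eta$ is compact in the Riemann sphere.

\subsection{Stieltjes functions and Laplace inversion}
We call $f$ a \emph{Stieltjes function} if $f(z)=\int_{[0,\infty)}(z+x)^{-1}d\rho(x)$ for a positive measure $\rho$ with $\int(1+x)^{-1}d\rho<\infty$. This holds if and only if $f$ is holomorphic in $\mathbb C\setminus(-\infty,0]$, $f\ge0$ on $(0,\infty)$, $f(+\infty)=0$, and $\Im f\le0$ in the upper half-plane \cite[Chapter 7]{SSV}. Consequently, if $f$ is a Stieltjes function, so is $f/(1+f)$. By the Stieltjes inversion formula, a nonzero $f$ has no holomorphic extension to a neighbourhood of $-\min\operatorname{supp}\rho$.

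Applying these facts to $f(z)=\hat\beta(z-\delta)$, we see that $\delta\le\omega_0<\infty$. \emph{Fix $\gamma\in(0,\omega_0]$.} We can then write
\begin{equation}\label{Fgh}
\begin{gathered}
g(z):=\frac1{1+\hat\beta(z-\gamma)}=1-F(z),\qquad F(z)=\int_{[0,\infty)}\frac{d\rho(x)}{z+x},\\
h(z):=(z-\gamma)g(z),
\end{gathered}
\end{equation}
where $\rho\neq0$ and $\min\operatorname{supp}\rho=\omega_0-\gamma$. These formulas define $F,g,h$ on $\mathbb C\setminus(-\infty,0]$.

\begin{lem}\label{LF}
The functions $F,g,h$ extend to continuous maps of $\Sigma^*_{\pi/6}$ into the Riemann sphere, with $F(\infty)=0$ and $F(0)=\int x^{-1}d\rho\in(0,\infty]$. On $\Sigma_{\pi/6}$ we have $|\arg F(z)|\le|\arg z|$ and
\begin{equation}\label{gh}
|z|+(1+|z|)|g(z)|\le C(1+|h(z)|),\qquad |g(z)|\le C(1+|z|^{-1}).
\end{equation}
Moreover, $F$ is injective on $\Sigma_0^*$.
\end{lem}
\begin{proof}
For $z\in\Sigma_{\pi/6}$ and $x\ge0$ we have
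\begin{equation}\label{sector}
|z+x|\ge\tfrac12(|z|+x),
\end{equation}
and the argument of $(z+x)^{-1}$ lies between $-\arg z$ and $0$. This gives the bound on $\arg F$, as well as $\frac12F(|z|)\le|F(z)|\le2F(|z|)$. Continuity at $\infty$, and at $0$ when $F(0)=\infty$, follows from this. When $F(0)<\infty$, continuity at $0$ follows by dominated convergence. The first bound in \eqref{gh} holds because $h(z)/z\to1$ at infinity, $g=h/(z-\gamma)$, and $g$ is bounded near $\gamma$. The second holds because $F(r)\le F(1)\max(1,1/r)$ for $r>0$.

Univalence in the open half-plane is classical \cite{Th}; we need it up to the boundary. On $\Sigma_0$ we have $0<|F|<F(0)$. The function $F$ is strictly decreasing on $(0,\infty)$, and off the real axis $\Im F(z)$ and $\Im z$ have opposite signs. By symmetry, it remains to consider $z_1\neq z_2$ in $\Sigma_0$ with positive imaginary parts. In this case
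\[
\frac{F(z_1)-F(z_2)}{z_2-z_1}=\int\frac{d\rho(x)}{(z_1+x)(z_2+x)}\ne0,
\]
since the argument of the integrand lies in $[-\pi,0)$.
\end{proof}

\begin{lem}\label{Linv}
Let $0<\eta\le\pi/6$. Let $\Phi$ be a Banach space valued function, continuous on $\Sigma_\eta$ and holomorphic inside, with $\|\Phi(z)\|\le C_0/(1+|z|)$. Then $\Phi$ is the Laplace transform of
\begin{equation}\label{inv}
\check\Phi(t)=\frac1{2\pi i}\int_{\partial\Sigma_\eta}e^{tz}\Phi(z)\,dz=\frac1{2\pi it}\int_{\partial\Sigma_\eta}e^{\zeta}\Phi(\zeta/t)\,d\zeta,
\end{equation}
and $\|\check\Phi(t)\|\le C_\eta C_0/(1+t)$. If $\Phi$ has a limit at $0$, then $t\check\Phi(t)\to0$ as $t\to\infty$.
\end{lem}
\begin{proof}
The standard inversion theorem for sectors \cite[Theorem 2.6.1]{ABHN} shows that $\|\check\Phi\|\le C_\eta C_0$ and that $\check\Phi$ has transform $\Phi$. The contour may pass through $0$ because $\Phi$ is bounded. The other assertions follow from the second integral in \eqref{inv}, dominated convergence, and $\int_{\partial\Sigma_\eta}e^\zeta d\zeta=0$.
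\end{proof}

\subsection{Solutions}
For $\lambda>0$, let $S_\lambda$ be the unique solution of the scalar Volterra equation
\[
S_\lambda'+\lambda V_\lambda=0,\qquad V_\lambda:=S_\lambda+\beta*S_\lambda,\qquad S_\lambda(0)=1 .
\]
We have $\int_0^T\varphi\,(\beta*\varphi)\,dt\ge0$ for continuous $\varphi$, since this is true for each decaying exponential. Multiplying the equation by $S_\lambda$ therefore gives $|S_\lambda|\le1$.

We understand \eqref{PIDE} coordinatewise in the basis $(\phi_n)$. For $y_0\in H_\theta$ with $\theta\le0$, and $u\in L^1_{loc}([0,\infty);U)$, the unique solution is
\begin{equation}\label{voc}
y=S_Ay_0+S_A*Bu\in C([0,\infty);H_\theta),\qquad S_A(t)\phi_n=S_{\lambda_n}(t)\phi_n .
\end{equation}
For large $\Re z$, the Laplace transforms of $e^{\gamma t}S_\lambda(t)$ and $e^{\gamma t}V_\lambda(t)$ are, respectively,
\begin{equation}\label{G}
G_\lambda(z):=\frac{g(z)}{h(z)+\lambda}=\frac1{z-\gamma+\lambda/g(z)}\qquad\text{and}\qquad\frac1{h(z)+\lambda}.
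\end{equation}

\section{Spectral analysis}
We first identify the modes which have to be controlled. We then estimate the remaining modes uniformly, and finally allow finite rank perturbations.

\subsection{The threshold}
\begin{lem}\label{Lthr}
There is $\lambda_\gamma\in(0,\infty)$ such that, for real $\lambda$, the equation $h(z)+\lambda=0$ has a root in $\Sigma_0\cup\{0\}$ if and only if $\lambda\le\lambda_\gamma$. If $0<\lambda\le\lambda_\gamma$, then $e^{\gamma t}S_\lambda(t)$ does not tend to $0$.
\end{lem}
\begin{proof}
From \eqref{Fgh},
\[
\Im h(z)=(1-\sigma(z))\Im z,\qquad \sigma(z)=\int\frac{x+\gamma}{|z+x|^2}\,d\rho(x).
\]
The function $\sigma$ is continuous on $\Sigma_0$. Along every ray of $\Sigma_0$ it decreases strictly from the same value $\sigma_0=\int(x+\gamma)x^{-2}d\rho\le\infty$ to $0$. Hence the set $Z$ of points of $\Sigma_0$ where $h$ is real consists of $(0,\infty)$ and, if $\sigma_0>1$, a compact arc meeting every ray once. Add $0$ to $Z$ if $F(0)<\infty$. Then $Z$ is connected. Also $h(z)\to+\infty$ as $z\to+\infty$, and as $z\downarrow0$ when $F(0)=\infty$. Therefore $h(Z)$ is a closed half-line $[-\lambda_\gamma,\infty)$. Since $h(\gamma)=0$ and $h'(\gamma)=g(\gamma)>0$, we have $\lambda_\gamma>0$.

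Let $0<\lambda\le\lambda_\gamma$, let $z_0$ be a root, and suppose that $e^{\gamma t}S_\lambda(t)\to0$. Then $G_\lambda$ is holomorphic in $\Re z>0$ and is $o(1/\Re z)$ as $\Re z\downarrow0$. Note that $g(z_0)\ne0$. If $z_0\ne0$, then $z_0$ is a pole of $G_\lambda$, a contradiction. If $z_0=0$, then $g\ge g(0)=\lambda/\gamma$ on $(0,\infty)$, so $1/G_\lambda(z)\le z$ there by \eqref{G}. On $(0,\infty)$ the function $1/G_\lambda$ is continuous, has no zero, and is positive for large $z$. Hence $G_\lambda(z)\ge1/z$, again a contradiction.
\end{proof}

For $\beta(t)=be^{-\delta t}$ and $\gamma=\omega_0$, we have $F(z)=b/z$ and $h(z)=z+b\omega_0/z-\omega_0-b$. Thus $\lambda_{\omega_0}=\delta+2b$.

\subsection{Modes above the threshold}
\begin{lem}\label{Lmodes}
Let $\kappa>\lambda_\gamma$. There are $\eta\in(0,\pi/6]$ and $c,C>0$ such that, for all $\lambda\ge\kappa$, $z\in\Sigma_\eta$ and $t\ge0$,
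\begin{gather}
|h(z)+\lambda|\ge c(|h(z)|+\lambda),\qquad |G_\lambda(z)|\le\frac C{1+|z|},\label{res}\\
e^{\gamma t}|S_\lambda(t)|\le\frac C{1+t},\qquad e^{\gamma t}|V_\lambda(t)|\le\frac C{1+\lambda t},\label{point}\\
\int_0^\infty e^{2\gamma t}\big(S_\lambda(t)^2+V_\lambda(t)^2\big)dt\le\frac C\lambda.\label{L2}
\end{gather}
\end{lem}
\begin{proof}
For large $z\in\Sigma_{\pi/6}$ we have $|\arg h|\le3\pi/4$. If $F(0)=\infty$, the same holds for small $z$, because $h/(\gamma F)\to1$. In these regions the first bound in \eqref{res} is clear. On the remaining compact part of $\Sigma_0^*$, the function $h$ is finite and avoids $(-\infty,-\kappa]$. By continuity this persists on the corresponding part of $\Sigma^*_\eta$ for small $\eta$. This proves the first bound.

Combining it with \eqref{gh}, we get the second bound in \eqref{res}, together with
\[
\frac1{|h+\lambda|}\le\frac C{|z|+\lambda},\qquad |G_\lambda|\le \frac{C(1+|z|^{-1})}{\lambda}.
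\]
Lemma \ref{Linv}, applied to $G_\lambda$ and to $z\mapsto\lambda/(h(\lambda z)+\lambda)$, yields \eqref{point}. Considering $|z|\ge1$ and $|z|\le1$ separately, the two bounds on $G_\lambda$ give
\[
|G_\lambda(z)|\le\frac C{|z|+\lambda}+\frac C{1+\lambda|z|}.
\]
Now \eqref{L2} follows from Plancherel's theorem on the imaginary axis.
\end{proof}

\begin{lem}\label{Lconst}
Let $\kappa>\lambda_\gamma$.
\begin{itemize}
\item[(a)] For each fixed $\lambda\ge\kappa$, we have $te^{\gamma t}S_\lambda(t)\to0$ as $t\to\infty$.
\item[(b)] For all $\lambda\ge\max(\kappa,2\gamma)$ and $t>0$,
\[
te^{\gamma t}|S_\lambda(t)|\le\frac{\lambda}{\lambda-\gamma}\cdot\frac1{e\gamma}+\frac Ct .
\]
\item[(c)] If $\rho_0:=\rho(\{0\})>0$, then $te^{\gamma t}S_\lambda(t)\to-1/(e\gamma)$ as $t\to\infty$ and $\lambda/t\to\gamma\rho_0$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The function $G_\lambda$ has a limit at $0$, equal to $-1/\gamma$ when $F(0)=\infty$. So Lemma \ref{Linv} applies.

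(b) Put $\epsilon=\gamma/(\lambda-\gamma)\le1$, $F_\epsilon=\epsilon F/(1+\epsilon F)$ and
\[
G^0_\lambda=\frac g{\lambda-\gamma g}=\frac\epsilon\gamma-\frac{1+\epsilon}\gamma F_\epsilon .
\]
By \eqref{sector} applied to $\epsilon F(z)$, we have $|F_\epsilon|\le2$ on $\Sigma_\eta$. Hence $G_\lambda-G_\lambda^0=-zG_\lambda G_\lambda^0$ is $O(|z|)$ uniformly in $\lambda$, and it contributes $O(t^{-2})$ to \eqref{inv}. The constant $\epsilon/\gamma$ contributes nothing. Finally, $F_\epsilon$ is a Stieltjes function bounded by $1$ on $(0,\infty)$, so its measure satisfies $\int x^{-1}d\rho_\epsilon\le1$. By Fubini's theorem, the integral \eqref{inv} for $F_\epsilon$ equals
\[
\int e^{-tx}d\rho_\epsilon(x)\le\sup_{x>0}xe^{-tx}=\frac1{et}.
\]

(c) By dominated convergence, $zF(z)\to\rho_0$ as $z\to0$ in $\Sigma_\eta$. So \eqref{G} gives $G_\lambda(\zeta/t)\to-1/(\gamma(1+\zeta))$ for every $\zeta\in\Sigma_\eta$. By \eqref{res} we may pass to the limit in the second integral of \eqref{inv}. The residue at $\zeta=-1$ is $-1/(e\gamma)$.
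\end{proof}

\subsection{Finite rank perturbations}
\begin{prop}\label{pert}
Let $D_0\in\mathcal L(H)$ and $D_1\in\mathcal L(H_1,H)$ have finite rank. Suppose that $T(z)=h(z)+A+D_1+g(z)D_0$ is invertible from $H_1$ to $H$ for $z\in\Sigma_0$, and that
\begin{equation}\label{hyp}
\sup_{z\in\Sigma_0}\big(\|AT(z)^{-1}\|+\|g(z)T(z)^{-1}\|\big)<\infty ,
\end{equation}
with norms in $\mathcal L(H)$. Then $W=gT^{-1}$ is the Laplace transform of a function $\check W$ satisfying
\[
\|\check W(t)\|\le\frac C{1+t},\qquad\int_0^\infty|\check W(t)y_0|_{1/2}^2\,dt\le C|y_0|^2,\qquad\limsup_{t\to\infty}t\|\check W(t)\|\le\frac1{e\gamma}.
\]
\end{prop}
\begin{proof}
Fix $\kappa>\lambda_\gamma$. Put $A_0=\max(A,\kappa)$, $G=g(h+A_0)^{-1}$ and $D_2=A-A_0+D_1$. Then $D_2$ has finite rank, and
\[
T=(I+N)(h+A_0),\qquad N=(D_2A_0^{-1})\,A_0(h+A_0)^{-1}+D_0G .
\]
By \eqref{res}, the diagonal operators $A_0(h+A_0)^{-1}$ and $G$ are uniformly bounded on $\Sigma_\eta$. Their entries extend continuously to $\Sigma^*_\eta$, so these operators and their adjoints are strongly continuous there. Their products with a fixed finite rank operator, on either side, are therefore norm continuous. In particular, $N$ is norm continuous on $\Sigma_\eta^*$.

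By \eqref{hyp}, the operator $(I+N)^{-1}=I-(D_2+gD_0)T^{-1}$ is bounded on $\Sigma_0$. Hence $I+N$ is invertible on $\Sigma_0^*$. By compactness, it is invertible on $\Sigma^*_\eta$ after decreasing $\eta$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of $D_0$ and $D_2$. Then
\[
W=G(I+N)^{-1}=G-(G\Pi)N(I+N)^{-1}.
\]
So $\|W(z)\|\le C/(1+|z|)$ on $\Sigma_\eta$, and $W-G$ has a norm limit at $0$. Lemma \ref{Linv} gives the first estimate and $t\|\check W(t)-\check G(t)\|\to0$. The third estimate now follows from Lemma \ref{Lconst}(a),(b), since $A_0$ has finitely many eigenvalues below any given level.

If $(v_k)$ is an orthonormal basis of $\Pi H$, then
\[
|Wy_0|_{1/2}\le|Gy_0|_{1/2}+C|y_0|\sum_k|Gv_k|_{1/2}.
\]
Plancherel's theorem and \eqref{L2} give the second estimate.
\end{proof}

\section{Internal stabilization via Riccati feedback}
In this section the control has the form $u(t)=\sum_{i=1}^mu_i(t)\psi_i$ with fixed $\psi_i\in U$, and we write $b_i=B\psi_i$. We use the Hautus condition
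\begin{equation}\tag{H}
\left.\begin{array}{c}A\phi=\lambda\phi,\quad\lambda\le\lambda_\gamma,\\ (b_i,\phi)=0\ \text{ for } i=1,\dots,m\end{array}\right\}\quad\Longrightarrow\quad\phi=0 .
\end{equation}
Let $M$ be the largest multiplicity of an eigenvalue $\lambda\le\lambda_\gamma$, with $M=0$ if there is none. Condition (H) forces $m\ge M$. If $B^*$ is injective on each of these eigenspaces, then (H) can be met with $m=M$. Indeed, among the $M$-tuples in the span of their images under $B^*$, it fails only on a proper algebraic subset.

\begin{thm}[Main Theorem]\label{main}
Let $\beta$ satisfy \eqref{kernel}, and let $0<\gamma\le\omega_0$ and $\alpha\ge0$. If $\alpha>1$, assume that $b_i\in H_{\alpha-1}$ for all $i$. Assume \textup{(H)}, and choose $\kappa>\lambda_\gamma$ so that $A$ has no eigenvalue in $(\lambda_\gamma,\kappa]$. Then there is a symmetric operator $R:H_{\alpha-1/2}\to H_{1/2-\alpha}$ with the following properties.
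\begin{itemize}
\item[(i)] There are $a_1,a_2>0$ such that
\[
a_1|A^{\alpha-\frac12}y|^2\le(Ry,y)\le a_2|A^{\alpha-\frac12}y|^2\quad\text{for all }y\in H_{\alpha-1/2}.
\]
\item[(ii)] For $\alpha-1\le\theta\le\alpha$, $R$ defines an isomorphism of $H_\theta$ onto $H_{\theta-2\alpha+1}$. In particular, $|Ry|\le C|A^{2\alpha-1}y|$ if $\alpha\le1$.
\item[(iii)] For all $y\in H_\alpha$, the algebraic Riccati equation holds:
\[
(Ay-\kappa y,Ry)+\frac12\sum_{i=1}^m(b_i,Ry)^2=\frac12|A^\alpha y|^2 .
\]
\item[(iv)] For $y_0\in H_{\alpha-1/2}$, system \eqref{PIDE} with the feedback
\begin{equation}\label{fb}
u(t)=-\sum_{i=1}^m\big(b_i,R(y+\beta*y)(t)\big)\psi_i
\end{equation}
has a unique solution in $L^2_{loc}([0,\infty);H_\alpha)$. It satisfies
\begin{gather}
|A^\theta y(t)|\le C\,\frac{e^{-\gamma t}}{1+t}\,|A^\theta y_0|\qquad\text{if }\alpha-1\le\theta\le\alpha\text{ and }y_0\in H_\theta,\label{dec}\\
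\int_0^\infty e^{2\gamma t}\big(|A^\alpha y(t)|^2+\|u(t)\|_U^2\big)dt\le C|A^{\alpha-\frac12}y_0|^2 .\label{int}
\end{gather}
\item[(v)] If $\alpha\le1$, then uniformly in $y_0\in H\cap H_{\alpha-1/2}$,
\begin{equation}\label{sharp}
|y(t)|\le\Big(\frac1{e\gamma}+o(1)\Big)\frac{e^{-\gamma t}}t\,|y_0|\qquad\text{as }t\to\infty .
\end{equation}
\end{itemize}
Conversely, if \textup{(H)} fails, there is an eigenvector $y_0$ of $A$ for which no control $\sum u_i\psi_i$ gives $|y(t)|=o(e^{-\gamma t})$.
\end{thm}

\begin{proof}
We solve the Riccati equation by completing a square. Square root formulas of this kind are familiar for matrices; compare \cite{LP}.

\emph{Step 1: a square root.} Put $A_\kappa=A-\kappa$, and define $\Gamma\in\mathcal L(H,\mathbb R^m)$ by $(\Gamma x)_i=(c_i,x)$, where $c_i=A^{\alpha-1}b_i\in H$. Since $\kappa$ is not an eigenvalue, the quadratic form $|A_\kappa x|^2+|\Gamma Ax|^2$ is equivalent to $|Ax|^2$. Hence there is a positive definite self-adjoint operator $L$ with $D(L)=H_1$ and
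\begin{equation}\label{L}
(Lx,Lx')=(A_\kappa x,A_\kappa x')+\Gamma Ax\cdot\Gamma Ax',\qquad x,x'\in H_1 .
\end{equation}
We claim that $Y=L-|A_\kappa|$ is nonnegative, and compact from $H_1$ to $H$. For $r\ge0$ put
\[
\Gamma_r=\Gamma A(r^2+A_\kappa^2)^{-1},\qquad Q_r=\big(I+\Gamma A^2(r^2+A_\kappa^2)^{-1}\Gamma^*\big)^{-1},
\]
so that $0<Q_r\le I$. By \eqref{L}, $L^2=A_\kappa^2+A\Gamma^*\Gamma A$ as an operator from $H_1$ to $H_{-1}$. The Woodbury formula gives
\[
(r^2+A_\kappa^2)^{-1}-(r^2+L^2)^{-1}=\Gamma_r^*Q_r\Gamma_r .
\]
Apply the identity $\ell=\frac2\pi\int_0^\infty\big(1-\frac{r^2}{r^2+\ell^2}\big)dr$, valid for $\ell>0$, to $L$ and to $|A_\kappa|$. We obtain
\begin{equation}\label{Y}
(Yx,x')=\frac2\pi\int_0^\infty r^2\,Q_r\Gamma_rx\cdot\Gamma_rx'\,dr,\qquad x\in H_1,\ x'\in H .
\end{equation}
Thus $Y\ge0$. Further, $r^2|\Gamma_rx|\le\|\Gamma\|\,|Ax|$, and
\[
\int_\tau^\infty|\Gamma_rx'|\,dr\le\sum_{i,n}|(c_i,\phi_n)|\,|(x',\phi_n)|\,\frac{\lambda_n}{|\lambda_n-\kappa|}\arctan\frac{|\lambda_n-\kappa|}\tau .
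\]
By the Cauchy--Schwarz inequality and dominated convergence, the right side tends to $0$ as $\tau\to\infty$, uniformly for $|x'|\le1$. The part of \eqref{Y} over $[0,\tau]$ defines a compact operator, since its integrand is norm continuous and of finite rank. The claim follows.

\emph{Step 2: the operator $R$.} Let
\[
X=A_\kappa+L=(A_\kappa+|A_\kappa|)+Y .
\]
This operator is nonnegative, and it differs from $2A$ by a symmetric operator which is compact from $H_1$ to $H$. So $X$ is self-adjoint on $H_1$ and has compact resolvent.

Suppose that $Xx=0$. Then $((A_\kappa+|A_\kappa|)x,x)=0$, so $x=\sum_{\lambda<\kappa}x_\lambda$ with $Ax_\lambda=\lambda x_\lambda$. Also $(Yx,x)=0$, so by \eqref{Y},
\[
0=\Gamma_rx=\sum_{\lambda<\kappa}\frac{\lambda\,\Gamma x_\lambda}{r^2+(\kappa-\lambda)^2}\qquad\text{for all }r>0 .
\]
The numbers $(\kappa-\lambda)^2$ are distinct, so $\Gamma x_\lambda=0$ for each $\lambda$. By (H) and the choice of $\kappa$, we get $x=0$. Thus $X$ is positive definite.

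Put $\tilde A=\kappa+L$. The positive definite self-adjoint operators $A$, $X$ and $\tilde A$ have the same domain. By interpolation,
\begin{equation}\label{dom}
D(X^\vartheta)=D(\tilde A^\vartheta)=H_\vartheta,\qquad0\le\vartheta\le1,
\end{equation}
with equivalent norms. By duality, $X$ extends to an isomorphism of $H_\vartheta$ onto $H_{\vartheta-1}$ for these $\vartheta$. Define
\[
J=X^{-1}A^\alpha,\qquad R=A^\alpha X^{-1}A^\alpha .
\]
Then $J:H_\theta\to H_{\theta-\alpha+1}$ is an isomorphism for $\alpha-1\le\theta\le\alpha$, which gives (ii). The identity $(Ry,y)=|X^{-1/2}A^\alpha y|^2$ gives (i).

\emph{Step 3: the Riccati equation and a similarity.} Define $A_R:H_\alpha\to H_{\alpha-1}$ by $A_Ry=Ay+\sum_i(b_i,Ry)b_i$. Let $y\in H_\alpha$ and $x=Jy\in H_1$. Then $A^\alpha y=Xx$, $Ry=A^\alpha x$ and $(b_i,Ry)=(\Gamma Ax)_i$. For $x'\in H_1$, formula \eqref{L} yields
\begin{equation}\label{key}
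(A_Ry-\kappa y,A^\alpha x')=(Xx,A_\kappa x')+\Gamma Ax\cdot\Gamma Ax'=(Lx,Xx').
\end{equation}
Take $x'=x$ and add the identity $(A_\kappa y,Ry)=(A_\kappa x,Xx)$. This gives
\[
2(A_\kappa y,Ry)+\sum_i(b_i,Ry)^2=|Xx|^2=|A^\alpha y|^2,
\]
which is (iii). Moreover, \eqref{key} says that $A^\alpha(A_R-\kappa)y=XLx$ in $H_{-1}$. That is,
\begin{equation}\label{sim}
JA_R=\tilde AJ\quad\text{on }H_\alpha .
\end{equation}

\emph{Step 4: the closed loop.} With the feedback \eqref{fb}, the equation reads $y'+A_R(y+\beta*y)=0$. A solution in $L^2_{loc}([0,\infty);H_\alpha)$ has its derivative in $L^2_{loc}([0,\infty);H_{\alpha-1})$. By \eqref{sim}, $y$ is such a solution if and only if $x=Jy$ belongs to $L^2_{loc}([0,\infty);H_1)$ and solves
\[
x'+\tilde A(x+\beta*x)=0,\qquad x(0)=Jy_0\in H_{1/2}.
\]
The operator $\tilde A$ is self-adjoint with compact resolvent, and $\tilde A\ge\kappa>\lambda_\gamma$. So the only candidate is $x(t)=S_{\tilde A}(t)Jy_0$. Expanding in the eigenvectors of $\tilde A$ and using \eqref{point}, \eqref{L2} and \eqref{dom}, we find, for $0\le\vartheta\le1$,
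\[
|x(t)|_\vartheta\le\frac{Ce^{-\gamma t}}{1+t}|x(0)|_\vartheta,\qquad
\int_0^\infty e^{2\gamma t}\big(|x|_1^2+|x+\beta*x|_1^2\big)dt\le C|x(0)|^2_{1/2}.
\]
Since $\|u\|_U\le C|x+\beta*x|_1$, this proves (iv).

\emph{Step 5: the constant.} Let $\alpha\le1$. We apply Proposition \ref{pert} with $D_0=0$ and $D_1=A_R-A\in\mathcal L(H_\alpha,H)$. For $f\in H$ and $z\in\Sigma_0$, the equation $(h+A_R)v=f$ has the unique solution $v=J^{-1}(h+\tilde A)^{-1}Jf$ in $H_\alpha$. By \eqref{res} and \eqref{dom},
\[
|v|_\alpha+(1+|h|)|v|\le C|f| .
\]
Hence $Av=f-hv-D_1v$ belongs to $H$, and $|Av|+|gv|\le C|f|$ by \eqref{gh}. This is \eqref{hyp}. By Step 4, the Laplace transform of $e^{\gamma t}y(t)$ is $g(h+A_R)^{-1}y_0$. So (v) follows.

\emph{Step 6: the converse.} Let $\phi$ be a unit eigenvector violating (H), with eigenvalue $\lambda$, and take $y_0=\phi$. Then $(y(t),\phi)=S_\lambda(t)$ for every control $\sum u_i\psi_i$. Lemma \ref{Lthr} completes the proof.
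\end{proof}

\begin{rem}
The Riccati identity in \cite{DMM} contains a history integral along the trajectory, and the feedback there uses $y(t)$ only. In Theorem \ref{main} the identity is purely algebraic, and the history enters through \eqref{fb}.

Under (H) alone, the history cannot be removed from a linear time-invariant feedback at the critical rate. To see this, let $\beta=e^{-\delta t}$, $\lambda_1<1$, $\lambda_2>\delta+2$, $U=\mathbb R$ and $Bu=u\phi_1$. Then (H) holds for $\gamma=\omega_0$. For $u=Ky(t)$ with $K\in\mathcal L(H,\mathbb R)$, and $y_0=\phi_1$,
\[
\hat y(s)=\frac{p}{p^2+(\lambda_1-\delta-K\phi_1)p+\lambda_1}\,\phi_1,\qquad p=s+\delta .
\]
One pole satisfies $|p|\le\sqrt{\lambda_1}$. So the decay rate is at most $\delta+\sqrt{\lambda_1}<\omega_0$.
\end{rem}

\begin{rem}
Some regularity of the actuators is needed for $\alpha>1$. Suppose that $y\in L^2_{loc}([0,\infty);H_\alpha)$. Then \eqref{PIDE} shows that $\int\varphi\,Bu\,dt\in H_{\alpha-1}$ for all $\varphi\in C_c^\infty(0,\infty)$. So $Bu=0$ whenever the span of the $b_i$ meets $H_{\alpha-1}$ only in $0$.
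\end{rem}

\section{Stabilization by feedback of the present state}
From now on $\gamma=\omega_0$, and we write $w(t)=e^{-\omega_0t}/(1+t)$. We show that, if more modes can be actuated, the critical decay is reached without any knowledge of the past.

\begin{thm}\label{static}
Let $\beta$ satisfy \eqref{kernel}, and let $\theta_0\ge0$. Assume that no nonzero finite linear combination of eigenvectors of $A$ is orthogonal to $BU\cap H_{\theta_0}$. Then there is a finite rank operator $K\in\mathcal L(H,U)$ such that, for $0\le\theta\le\theta_0$ and $y_0\in H_\theta$, the solution of \eqref{PIDE} with $u(t)=Ky(t)$ satisfies
\[
|A^\theta y(t)|\le Cw(t)|A^\theta y_0|,\qquad\int_0^\infty e^{2\omega_0t}|A^{\theta+\frac12}y(t)|^2dt\le C|A^\theta y_0|^2 .
\]
Moreover, \eqref{sharp} holds with $\gamma=\omega_0$, uniformly in $y_0\in H$.
\end{thm}

The proof couples each slow mode with finitely many high modes.

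\begin{lem}\label{Lblock}
For every $\lambda>0$ there are an integer $n\ge0$ and a number $\ell>0$ with the following property. For all $\ell_1,\dots,\ell_n\ge\ell$ there is a real square matrix $D$ of order $n+1$ such that
\[
\mathcal T(z)=h(z)I+\operatorname{diag}(\lambda,\ell_1,\dots,\ell_n)+g(z)D
\]
is invertible on $\Sigma_0$ and $\sup_{\Sigma_0}(1+|h|)\|\mathcal T^{-1}\|<\infty$.
\end{lem}
\begin{proof}
Let $\mathcal A$ be the space of continuous functions $\Sigma_0^*\to\mathbb C$ which are holomorphic in $\Re z>0$ and real on $(0,\infty)$, with the supremum norm.

\emph{Step 1.} We find $\Phi\in\mathcal A$ such that
\begin{equation}\label{Phi}
|h+\lambda+g\Phi|\ge c(1+|h|)\quad\text{on }\Sigma_0 .
\end{equation}
Suppose first that $F(0)\le1$. Then $|F|\le1$ and $\Re g\ge0$ on $\Sigma_0^*$. Take $\Phi=\gamma+1$, so that $h+\lambda+g\Phi=(z+1)g+\lambda$. This function has no zero in $\Re z\ge0$, because $\Re(z+1+\lambda/g)>0$ wherever $g\neq0$. It is asymptotic to $h$ at infinity, so \eqref{Phi} holds.

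Suppose now that $F(0)>1$. Then $g$ has exactly one zero $z_*$ in $\Sigma_0^*$, and it is positive and simple. Fix $\kappa>\lambda_\gamma$. Choose $p,q>0$ so that $\Theta(z)=(z+p)/(z+q)$ satisfies $\Theta(z_*)=\lambda/\kappa$. Then
\[
\Phi=(z-\gamma)(\Theta-1)+\frac{\kappa\Theta-\lambda}g
\]
belongs to $\mathcal A$, and $h+\lambda+g\Phi=(h+\kappa)\Theta$. So \eqref{Phi} follows from \eqref{res}.

\emph{Step 2.} We show that $\Phi$ may be taken of the form
\begin{equation}\label{form}
\Phi=c_0+\sum_{j=1}^n\frac{c_j\,g}{F+k_j},\qquad c_j\in\mathbb R,\quad k_j>0 .
\end{equation}
By \eqref{gh}, property \eqref{Phi} is stable under small perturbations in $\mathcal A$. So it suffices to prove that the functions \eqref{form} are dense in $\mathcal A$.

By Lemma \ref{LF}, $\zeta=1/(1+F)$ belongs to $\mathcal A$ and is injective. It therefore maps $\Sigma^*_0$ homeomorphically onto the closure of a Jordan domain, conformally in the interior. By Mergelyan's theorem, a function continuous on this closure and holomorphic inside is a uniform limit of polynomials. By symmetry, the real polynomials in $\zeta$ are dense in $\mathcal A$.

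Since $\Re F\ge0$, the map $k\mapsto1/(F+k)$ is smooth from $(0,\infty)$ to $\mathcal A$. Differentiating at $k=1$ shows that every positive power of $\zeta$ lies in the closed span of these functions. Finally,
\[
\frac{1+k}{F+k}=1+\frac g{F+k}.
\]
This proves the density.

\emph{Step 3.} Fix $\Phi$ satisfying \eqref{Phi} and \eqref{form}. Put $\epsilon_j=(1+k_j)/\ell_j$ and $d_j=F+k_j+\epsilon_jh$. We claim that, for large $\ell$,
\begin{equation}\label{dj}
|d_j|\ge c\,(1+|F|+\epsilon_j|h|)\quad\text{on }\Sigma_0,
\end{equation}
with $c$ independent of $\ell_j\ge\ell$. For $|z|$ above a fixed radius, we have $|\arg h|\le2\pi/3$ and $|F|\le k_j/4$, and \eqref{dj} follows from \eqref{sector}. For the remaining $z$, we have $|h|\le C(1+|F|)$ and $|F+k_j|\ge c(1+|F|)$. So \eqref{dj} holds there when $\epsilon_j$ is small.

Number the rows and columns from $0$ to $n$. For $1\le j\le n$ set
\[
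D_{00}=c_0,\qquad D_{0j}=-c_j,\qquad D_{j0}=1/\epsilon_j,\qquad D_{jj}=-1/\epsilon_j,
\]
and let the other entries vanish. Then $\mathcal T_{jj}=d_j/\epsilon_j$ for $j\geq1$. Taking the Schur complement, we get
\[
\det\mathcal T=\chi\prod_{j=1}^n\frac{d_j}{\epsilon_j},\qquad\chi=h+\lambda+g\Big(c_0+\sum_{j=1}^n\frac{c_jg}{d_j}\Big).
\]
By \eqref{dj} and $|g|\le1+|F|$,
\[
|\chi-(h+\lambda+g\Phi)|\le\sum_{j}\frac{|c_j|\,|g|^2\epsilon_j|h|}{|F+k_j|\,|d_j|}\le \frac C\ell\,|h| .
\]
For large $\ell$, \eqref{Phi} therefore gives $|\chi|\ge c(1+|h|)$. Once the $\ell_j$ are fixed, we have $|\det\mathcal T|\ge c(1+|h|)^{n+1}$, and every entry of $\mathcal T$ is $O(1+|h|)$. Cramer's rule completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{static}]
Apply Lemma \ref{Lblock} to each $\lambda_i\le\lambda_\gamma$, counted with multiplicity. Take for the $\ell_j$ large eigenvalues of $A$, using for different $i$ disjoint sets of basis vectors with eigenvalues above $\lambda_\gamma$. Let $P$ be the orthogonal projection onto the span of all these basis vectors, including the $\phi_i$. Let $D\in\mathcal L(PH)$ be the resulting block diagonal operator.

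By the hypothesis, $P(BU\cap H_{\theta_0})=PH$. So there is $K=KP\in\mathcal L(H,U)$ such that $BKH\subset H_{\theta_0}$ and $PBK=-DP$.

We check \eqref{hyp} for $D_0=-BK$ and $D_1=0$. The equation $T(z)v=f$ is triangular:
\[
(h+A+gD)Pv=Pf,\qquad(h+A)(I-P)v=(I-P)(f+gBKPv).
\]
Lemma \ref{Lblock} and \eqref{gh} give $(1+|g|)|Pv|\le C|f|$. On $(I-P)H$ we have $A\ge\kappa$ for some $\kappa>\lambda_\gamma$. So \eqref{res} shows that the second equation is uniquely solvable, and that $|Av|+|gv|\le C|f|$. The same argument works with $H$ replaced by $H_\theta$ for $0\le\theta\le\theta_0$.

By \eqref{voc}, the closed loop is the equation $y=S_Ay_0+S_A*BKy$. It has a unique continuous solution, and this solution is exponentially bounded. Taking Laplace transforms shows that $e^{\gamma t}y(t)$ has transform $gT^{-1}y_0$. Proposition \ref{pert}, applied in $H_\theta$, gives all the assertions.
\end{proof}

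\section{Optimality of the decay}
We now allow arbitrary controls $u\in L^1_{loc}([0,\infty);U)$, with no bound on their size. Recall that $\gamma=\omega_0$, so that $0\in\operatorname{supp}\rho$, and put $\rho_0=\rho(\{0\})$. If $\beta$ is a finite sum of exponentials, then $F$ is rational and hence $\rho_0>0$. We use the following condition.
\begin{itemize}
\item[(Q)] There are unit vectors $f_n\in H_1\cap\ker B^*$ and numbers $\Lambda_n\to\infty$ such that
\[
\frac{\Lambda_{n+1}}{\Lambda_n}\to1,\qquad\varepsilon_n:=|\Lambda_n^{-1}Af_n-f_n|=o\Big(\frac1{\log\Lambda_n}\Big).
\]
\end{itemize}

\begin{rem}
Condition (Q) holds if $B$ has finite rank $m\geq1$ and $\lambda_j\sim cj^p$ for some $p>0$. Indeed, by the pigeonhole principle, for large $n$ there is $j$ with $n^2\le j\le(n+1)^2-m$ and $\lambda_{j+m}/\lambda_j=1+O(1/n)$. Take $\Lambda_n=\lambda_j$, and a unit vector $f_n\in\ker B^*$ in the span of $\phi_j,\dots,\phi_{j+m}$. Localized controls are treated in Section 7.
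\end{rem}

\begin{thm}\label{lower}
Let $\beta$ satisfy \eqref{kernel}, and assume \textup{(Q)}.
\begin{itemize}
\item[(i)] Let $\rho_0>0$. Assign a control to each unit vector $y_0\in H_1$ in any manner, and let $E(t)$ be the supremum of $|y(t)|$ over these data. If $E$ is bounded on bounded intervals, then
\[
\limsup_{t\to\infty}te^{\omega_0t}E(t)\ge\frac1{e\omega_0}.
\]
If $E\le Cw$, the same inequality holds for the lower limit. In particular,
\begin{equation}\label{limit}
\lim_{t\to\infty}te^{\omega_0t}E(t)=\frac1{e\omega_0}
\end{equation}
for the feedback of Theorem \ref{main} with $\gamma=\omega_0$ and $\alpha\le1$, and for that of Theorem \ref{static}.
\item[(ii)] Let $\rho_0>0$, and let $\tilde w$ be a positive function with $\tilde w=o(w)$ at infinity. Then the set of $y_0$ for which some control gives $|y(t)|=O(\tilde w(t))$ as $t\to\infty$ is meagre in $H$.
\item[(iii)] For any value of $\rho_0$, the set of $y_0$ for which some control gives $|y(t)|=O(e^{-\omega t})$ with some $\omega>\omega_0$ is meagre in $H$.
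\end{itemize}
\end{thm}
\begin{proof}
Let $\rho_0>0$, and let $y$ be any controlled solution with $|y|\le C_0w$. Put $p=(y,f_n)$ and $r=(y,\Lambda_n^{-1}Af_n-f_n)$, so that $|r|\le\varepsilon_nC_0w$. Since $B^*f_n=0$, testing \eqref{PIDE} with $f_n$ gives
\[
p'+\Lambda_n(p+\beta*p)=-\Lambda_n(r+\beta*r).
\]
Hence $p=(y_0,f_n)S_{\Lambda_n}-\Lambda_nV_{\Lambda_n}*r$. By \eqref{point}, for large $n$,
\begin{align*}
e^{\omega_0t}|\Lambda_nV_{\Lambda_n}*r|(t)&\le CC_0\varepsilon_n\int_0^t\frac{d\tau}{(\Lambda_n^{-1}+t-\tau)(1+\tau)}\\
&\le CC_0\varepsilon_n\,\frac{\log(1+\Lambda_nt)+\log(1+t)}t .
\end{align*}
Let $n(t)$ be the first index with $\Lambda_n\ge\omega_0\rho_0t$. By (Q), $\Lambda_{n(t)}/t\to\omega_0\rho_0$ and $\varepsilon_{n(t)}\log t\to0$. Lemma \ref{Lconst}(c) now yields
\begin{equation}\label{low}
te^{\omega_0t}|y(t)|\ge\Big(\frac1{e\omega_0}-o(1)\Big)|(y_0,f_{n(t)})|-o(1)\,C_0 ,
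\end{equation}
where the terms $o(1)$ do not depend on the solution.

(i) We may assume that the upper limit is finite, and then $E\le C_0w$ for some $C_0$. Apply \eqref{low} with $y_0=f_{n(t)}$. Together with \eqref{sharp}, this also gives \eqref{limit}.

(ii) For $k\in\mathbb N$, let $Y_k$ be the set of data for which some control gives $|y|\le kw$ on $[0,\infty)$ and $|y|\le k\tilde w$ on $[k,\infty)$. The set in question is $\bigcup_kY_k$, and each $Y_k$ is convex and symmetric. Suppose that $\overline{Y_k}$ has an interior point. Then it contains a ball about $0$. So there is $c>0$ such that, for each $t$, some $y_0\in Y_k$ satisfies $(y_0,f_{n(t)})\ge c$. By \eqref{low}, $\liminf_{t\to\infty}te^{\omega_0t}\tilde w(t)>0$, a contradiction.

(iii) If $\rho_0>0$, use (ii) with $\tilde w(t)=w(t)/(1+t)$. Let $\rho_0=0$. We show that the set lies in the hyperplane $f_1^\perp$. Suppose that $|y|=O(e^{-\omega t})$ with $\omega>\omega_0$, and that $(y_0,f_1)\ne0$. The transforms of $p=(y,f_1)$ and $q=(y,Af_1)$ are holomorphic in $\Re s>-\omega$. For $\Re s>0$ they satisfy
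\[
(1+\hat\beta(s))\,\hat q(s)=p(0)-s\hat p(s).
\]
The right side is nonzero at $s=0$. Hence $(1+\hat\beta)^{-1}$ extends meromorphically to $\Re s>-\omega$, and so $F$ is meromorphic near $0$. Since $zF(z)\to\rho_0=0$ as $z\downarrow0$, it is holomorphic near $0$. This contradicts $0=\min\operatorname{supp}\rho$.
\end{proof}

\section{Applications to viscoelastic fluids}
\subsection{Oldroyd fluids}
Let $O\subset\mathbb R^d$, $d=2,3$, be a bounded connected open set with smooth boundary. Let $O_0\subset O$ be open and nonempty, and let $\mu>0$. For $\beta$ as in \eqref{kernel}, consider the system linearized at rest,
\begin{equation}\label{Old}
\begin{gathered}
\partial_ty-\mu\Delta y-\mu\,\beta*\Delta y+\nabla p=\chi_{O_0}u,\qquad\nabla\cdot y=0\quad\text{in }O\times(0,\infty),\\
y=0\ \text{ on }\partial O\times(0,\infty),\qquad y(0)=y_0 .
\end{gathered}
\end{equation}
Let $H$ be the usual space of solenoidal $L^2$ fields tangent to $\partial O$, and let $\mathbb P$ be the Leray projection. Then \eqref{Old} has the form \eqref{PIDE} with $A=-\mu\mathbb P\Delta$, $U=L^2(O_0)^d$ and $Bu=\mathbb P(\chi_{O_0}u)$.

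\begin{thm}\label{fluid}
For system \eqref{Old} and $\gamma=\omega_0$, the following hold.
\begin{itemize}
\item[(i)] There are $M$ divergence free fields $\psi_i\in C_c^\infty(O_0)^d$ for which Theorem \ref{main} applies with every $\alpha\ge0$. Fewer than $M$ actuators cannot give $|y(t)|=O(w(t))$ for all data.
\item[(ii)] Theorem \ref{static} applies with every $\theta_0\ge0$.
\item[(iii)] If $O\setminus\overline{O_0}\ne\emptyset$, then \textup{(Q)} holds, and Theorem \ref{lower} applies.
\end{itemize}
\end{thm}
\begin{proof}
Let $\mathcal V$ be the space of divergence free fields in $C_c^\infty(O_0)^d$. It is invariant under $A$, so it lies in $BU\cap H_\theta$ for every $\theta$. The pressure associated with a Stokes eigenfunction is harmonic. So the eigenfunction satisfies $\Delta(\mu\Delta+\lambda)\phi=0$, and it is real analytic in $O$.

Let $v$ be a finite sum of eigenfunctions orthogonal to $\mathcal V$. Then $\operatorname{curl}v=0$ in $O_0$, hence in $O$ by analyticity. As $v\in H^1_0(O)^d$ and $\nabla\cdot v=0$, we get $\|\nabla v\|_{L^2}=\|\operatorname{curl}v\|_{L^2}=0$. Thus $v=0$, which proves (ii).

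It follows that some finite dimensional subspace of $\mathcal V$ projects onto the span of the eigenfunctions with $\lambda\le\lambda_{\omega_0}$. A generic $M$-tuple in this subspace satisfies (H). Together with the converse part of Theorem \ref{main}, this proves (i).

For (iii), take a nonzero $\varphi\in C_c^\infty(O\setminus\overline{O_0})$. Put $v_n=(-\partial_2,\partial_1)(\varphi\cos nx_1)$, with third component zero if $d=3$. Then $B^*v_n=0$, $|v_n|\ge cn$ for large $n$, and $|Av_n-\mu n^2v_n|=O(n^2)$. So (Q) holds with $f_n=v_n/|v_n|$, $\Lambda_n=\mu n^2$ and $\varepsilon_n=O(1/n)$.
\end{proof}

\subsection{Jeffreys fluids}
Let $k,\delta>0$. In the Jeffreys model, the momentum equation in \eqref{Old} is replaced by
\[
\partial_ty-\mu\Delta y+\nabla p=\nabla\cdot\tau+\chi_{O_0}u,\qquad\partial_t\tau+\delta\tau=k(\nabla y+\nabla y^{T}).
\]
If $\tau(0)=0$, eliminating $\tau$ gives \eqref{Old} with $\beta(t)=(k/\mu)e^{-\delta t}$, which is the Oldroyd model of order one. Here
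\[
\omega_0=\delta+k/\mu,\qquad\lambda_{\omega_0}=\delta+2k/\mu,\qquad\rho_0=k/\mu .
\]
By Theorem \ref{fluid}, a finite rank feedback of the present velocity, which does not measure the stress, gives the velocity the decay $e^{-\omega_0t}/(1+t)$. If $O\setminus\overline{O_0}\neq\emptyset$, it attains the optimal asymptotics \eqref{limit}.

\section{Further Remarks}
All our results concern linear equations with a self-adjoint operator and zero prehistory. It would be interesting to reach the critical rate for the nonlinear Oldroyd system, and around nonzero steady states. The number of actuators in Theorem \ref{main} can be taken minimal, but we have not minimized it in Theorem \ref{static}. Finally, when $\rho_0=0$, Theorem \ref{lower} shows under (Q) that the exponential rate is optimal, but we have not determined the best factor in front of $e^{-\omega_0t}$.

\end{document}
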